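**Research Article**

Claude

*Autonomous unpublished manuscript*

# The Heuristic PC<sub>fdr</sub> Algorithm Does Not Control the False Discovery Rate: Worst-Case Error, *A Priori* Knowledge, and Cost on Gaussian Networks

The heuristic version of the PC<sub>fdr</sub> algorithm discards the $p$ value of an edge once the edge is deleted. Liu, Li, Wang, and McKeown left open whether it controls the false discovery rate (FDR) in large samples. We show that it does not, with or without the harmonic correction. On a Gaussian network in which one hub drives all other nodes, its large-sample FDR tends to 1 as the network grows, whatever the nonzero coefficients. Without prior knowledge, we determine the worst large-sample FDR over faithful Gaussian distributions, up to $o(1)$, for every sequence of networks with $N$ nodes and $T$ edges such that $T\to\infty$ and $T=o(N^2/\ln^2N)$. We then consider nondecreasing correction factors $c(L)$ for a list of $L$ hypotheses. When prior knowledge is allowed, the worst large-sample FDR equals 1 if $\sum_L1/c(L)$ diverges, and is otherwise at most that sum times the nominal level $q$. Finally, on bounded-degree networks with one source and no prior knowledge, the uncorrected heuristic performs $2^{(q+o(1))N}$ tests in the worst Gaussian large-sample case.

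## 1. Introduction

A learned brain network is interpreted edge by edge, so its users need to know what share of the reported edges is spurious. The expectation of this share is the false discovery rate (FDR) [1, 2].

Li and Wang [3] built FDR control into the PC algorithm [4]. Their PC<sub>fdr</sub> algorithm stores the largest $p$ value seen for each candidate edge and repeatedly applies a step-up procedure to this list. They also proposed a heuristic that drops deleted edges from the list. In their simulations it tracked the nominal level more closely than the original did.

Liu et al. [5] extended both algorithms to accept *a priori* knowledge. They proved that both recover the true tested edges in large samples, and gave an asymptotic FDR bound for the unmodified version. After their Theorem 3 they leave open whether the heuristic, called $\mathrm{PC}^+_{\mathrm{fdr}*}$, obeys a similar bound.

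It does not. Consider a Gaussian network of 40 regions in which one region drives the other 39. The 741 indirectly connected pairs are all correlated, so they enter the list with tiny $p$ values. They are then examined one at a time, and each failure is forgotten before the next test. Almost no multiplicity correction remains. At a nominal level of 5%, the large-sample FDR of the heuristic without the harmonic factor lies between 47% and 49%.

Other work on error rates of learned networks treats local searches [6], adjustment after the search [7], and a conservative algorithm with finite-sample guarantees [8]. We know of no earlier proof or counterexample for the heuristic. Dobriban [9] showed that the Benjamini–Hochberg procedure can fail for correlated two-sided Gaussian tests. The failure here has another cause, since the null $p$ values of distinct pairs in the hub network are asymptotically independent. The closest earlier idea is Finner and Roters' observation that padding a list with certain rejections makes the remaining hypotheses easier to reject [10].

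This paper gives the counterexample and three quantitative results: the worst FDR on each sparse network, the corrections that restore control, and the computational cost. The main obstacle to lower bounds is that one deletion can set off a cascade of others. We handle it by comparing the whole adaptive run with a single step-up procedure at level 1.

## 2. Materials and Methods

### 2.1. Preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) on $N$ nodes. A distribution is *faithful* to $\mathcal G$ if its conditional independences are exactly the d-separations of $\mathcal G$. We use two standard facts [4].

**Proposition 1.** *(i) If $b$ is neither a parent nor a descendant of $a$, then $a$ and $b$ are d-separated by the parents of $a$ together with any set of other nondescendants of $a$. In particular, each nonadjacent pair is separated by the parents of one endpoint. (ii) Almost every parameter of the linear Gaussian model on $\mathcal G$ gives a faithful distribution.*

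As in [5], prior knowledge consists of disjoint sets $E_{\rm must}$ of imposed edges and $E_{\rm test}$ of tested pairs. "No prior knowledge" means that all pairs are tested. The $H=|E_{\rm test}|$ tested pairs fall into three classes:

- $T$ *true edges*;
- $M$ *indirect pairs*, which are nonadjacent but marginally dependent;
- $H-A$ *unrelated pairs*, which are marginally independent, where $A=T+M$.

Under faithfulness these classes are determined by $\mathcal G$ and $E_{\rm test}$. A DAG with a single source has no unrelated pairs. The *hub* is the DAG whose only edges run from node 0 to each other node. Its Gaussian model is faithful whenever all edge coefficients are nonzero.

### 2.2. The Heuristic Algorithm and Its Performance

#### 2.2.1. The $\mathrm{PC}^+_{\mathrm{fdr}*}$ Algorithm

Fix $q\in(0,1)$. A *correction* is a nondecreasing function $c:\{1,2,\dots\}\to[1,\infty)$. Put
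$$\alpha(L)=q/c(L).$$
A *call* of the FDR procedure on a list $p_{(1)}\le\dots\le p_{(L)}$ keeps the $i$ smallest entries, where $i$ is the largest index with $p_{(i)}\le\alpha(L)i/L$. If there is no such index, it keeps none.

The two *standard corrections*, those offered in [5, Algorithm 2], are $c\equiv1$ and the harmonic correction $c(L)=1+1/2+\dots+1/L$. Algorithm 1 restates the heuristic. Its loops may follow any orders fixed in advance.

> **Algorithm 1: The $\mathrm{PC}^+_{\mathrm{fdr}*}$ algorithm of [5].**
>
> 1. Start with the graph $E_{\rm test}\cup E_{\rm must}$. For each tested pair still present, a list holds its largest $p$ value so far.
> 2. At depth $d=0,1,\dots$, visit each ordered tested pair $(a,b)$ still present. While it remains present, test $a\perp b\mid C$ for each $d$-subset $C$ of the other neighbors of $a$, and update its entry.
> 3. Call the FDR procedure when the list is first complete, and whenever an entry later increases. Delete the pairs not kept from the graph **and from the list**.
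> 4. Stop when no remaining pair has enough neighbors for the next depth.

Let $F$ be the number of false tested edges in the output. Let FDP be their proportion among all tested edges in the output, with $0/0=0$.

#### 2.2.2. Asymptotic Performance

The assumptions of [5], with $m$ the sample size, are as follows.

- (A1) The distribution $P$ is faithful to $\mathcal G$.
- (A2) $N$ stays fixed as $m\to\infty$.
- (A3) Each test is consistent at every fixed level.
- (A4) Every true edge lies in $E_{\rm test}\cup E_{\rm must}$.

Unless stated otherwise, we assume all four, with independent Gaussian observations and two-sided Fisher $z$ tests. Then
$$\mathrm{FDR}_\infty(P)=\lim_{m\to\infty}\mathbb E[\mathrm{FDP}]$$
exists (Lemma A.1). We write $\mathrm{FDR}^*(\mathcal G)$ for its supremum over Gaussian $P$ faithful to $\mathcal G$. Except in Theorem 4, limits in $N$ are taken after the limit in $m$.

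The first theorem answers the question of [5].

**Theorem 2.** *Suppose $M\ge1$ and no tested pair is unrelated. For every correction,*
$$\frac{\alpha(H)M}{T+2+\alpha(H)M}\le \mathrm{FDR}^*(\mathcal G)\le\frac{\alpha(T+1)M}{T+\alpha(T+1)M}.\tag{1}$$
*If $\mathcal G$ is a hub, both bounds hold for $\mathrm{FDR}_\infty(P)$ for every faithful Gaussian $P$.*

For $c\equiv1$ the bounds differ only by the 2 in the denominator. In this setting, control holds if $M\le T/(1-q)$ and fails if $M>(T+2)/(1-q)$. On a hub without prior knowledge, $M/T=(N-2)/2$, so the FDR tends to 1 under both standard corrections.

The next theorem allows unrelated pairs. Let $\eta(P)=\max_a\sum_{b\ne a}|\rho_{ab\mid\text{rest}}|$, where $\rho_{ab\mid\text{rest}}$ is the partial correlation given all other nodes.

**Theorem 3.** *Use a standard correction and no prior knowledge. Take any sequence of DAGs with $T\to\infty$ and $T=o(N^2/\ln^2N)$, and put*
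$$x=\begin{cases}\dfrac qT\left(M+\dfrac A{1-q}\right)&\text{if }c\equiv1,\\[3mm] \dfrac qT\left(\dfrac M{\ln A}+\dfrac A{\ln H}\right)&\text{if }c\text{ is harmonic.}\end{cases}$$
*Then*
$$\mathrm{FDR}^*(\mathcal G)=\frac x{1+x}+o(1).\tag{2}$$
*Moreover, $\mathrm{FDR}_\infty(P)=x/(1+x)+o(1)$ for every sequence of faithful Gaussian distributions with $\eta(P)=o(1/\ln N)$.*

For $c\equiv1$, the worst FDR on these networks is therefore at most $q+o(1)$ exactly when $M=o(T)$, and tends to 1 exactly when $M/T\to\infty$. With the harmonic correction it tends to 1 exactly when $M/(T\ln A)\to\infty$.

The failure also occurs at polynomial sample sizes.

**Theorem 4.** *Take the hub with unit coefficients and standard Gaussian noise, a standard correction, and no prior knowledge. If $N\to\infty$ and $m/N^3\to\infty$, then $\mathrm{FDP}\to1$ in probability.*

Appendix A contains the proofs.

#### 2.2.3. Computational Complexity

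Let $Q$ be the number of conditional independence tests. Without prior knowledge, the bound in [5] is $Q\le H2^{N-1}$. With error-free tests, a DAG of maximum degree $D$ needs only $O(N^{D+2})$ tests [4]. For the heuristic, the cost can stay exponential even on a directed path with unlimited data.

**Theorem 5.** *Use a standard correction and no prior knowledge. Take any sequence of single-source DAGs with $N\to\infty$ and maximum degree at most a constant $D$. Let $Q$ have its limiting law as $m\to\infty$.*

*(a) For every sequence of faithful Gaussian distributions, $\log_2Q\le(1+o_P(1))\,\alpha(N-1)N$.*

*(b) For some such sequence, $\log_2Q\ge(1-o_P(1))\,\alpha(H)N$.*

For $c\equiv1$ the bounds match and give $2^{(q+o(1))N}$. For the harmonic correction, the worst exponent lies asymptotically between $qN/(2\ln N)$ and $qN/\ln N$. The proof is in Appendix B.

#### 2.2.4. Miscellaneous Discussions

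Even for $c\equiv1$, the heuristic differs from the PC algorithm at level $q$. Suppose the list holds one zero and nine entries equal to $q$, and an eleventh entry rises above $q$. The next call deletes ten edges. Counting the null $p$ values below $q$ therefore gives no lower bound on $F$. Lemmas A.3 and A.5 bound the losses from such cascades.

### 2.3. Stronger Corrections with or without *A Priori* Knowledge

A larger correction might rescue the heuristic. The next theorem says how large it must be. Put $\sigma=\sum_{L\ge1}1/c(L)$.

**Theorem 6.** *(a) Under (A1)–(A4), for any distribution and any asymptotically valid tests,*
$$\limsup_{m\to\infty}\mathbb E[\mathrm{FDP}]\le\limsup_{m\to\infty}\Pr(F\ge1)\le\sum_{L=T+1}^H\alpha(L)\le q\sigma.$$

*(b) Fix $T\ge0$. Take faithful Gaussian hubs, put all but $T$ of the true edges in $E_{\rm must}$, and test every other pair. If $\sigma=\infty$, then $\mathrm{FDR}_\infty(P)\to1$ as $N\to\infty$. If $\sigma<\infty$ and $T=0$, then $\liminf_N\mathrm{FDR}_\infty(P)\ge(1-e^{-q\sigma})/2$.*

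*(c) Consider single-source trees without prior knowledge. If $c(L)\ge\sqrt{2L}$ for all $L$, then $\mathrm{FDR}^*(\mathcal G)\le q$. If $c(L)=o(\sqrt L)$, then $\mathrm{FDR}^*(\mathcal G)\to1$ along every sequence of such trees with $N\to\infty$.*

Thus a guarantee for all admissible prior knowledge is available, after rescaling $q$, if and only if $\sigma<\infty$. Even $c(L)=L$ fails, although all its critical values are at most the Bonferroni level of the current list. The prior knowledge in part (b) is entirely correct.

## 3. Numerical Examples

Table 1 evaluates (1) for hubs without prior knowledge. The entries are proved bounds, valid for all nonzero coefficients. Six nodes already give a counterexample for $c\equiv1$, and twenty suffice for the harmonic correction.

**Table 1:** Large-sample FDR of the heuristic at $q=0.05$.

| $N$ | $c\equiv1$, at least | $c\equiv1$, at most | Harmonic, at least |
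|---|---|---|---|
| 6 | 0.066 | 0.091 | 0.021 |
| 12 | 0.174 | 0.200 | 0.042 |
| 20 | 0.289 | 0.311 | 0.065 |
| 40 | 0.474 | 0.488 | 0.110 |
| 100 | 0.706 | 0.711 | 0.209 |
| 400 | 0.908 | 0.909 | 0.454 |

## 4. Discussion

The FDR theorem of [5] cannot be extended to the heuristic, even with a constant multiple of $q$ as the bound. The excess error is governed by the number of indirect pairs per true edge. These are the pairs that conditional independence testing is meant to remove. Our results do not contradict the theorem for the unmodified algorithm.

Two limitations remain. On general graphs our lower bounds use weak coefficients, and only on hubs do they cover every faithful Gaussian distribution. Also, without prior knowledge we identify the necessary order of correction, $\sqrt L$, only for single-source trees. We do not know whether that order suffices for all DAGs.

## Appendices

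## A. Proof of Theorems

We write $\bar\Phi$ for the standard normal tail. A *run* is the sequence of tests and deletions. "With high probability" refers to $N\to\infty$. Four facts about Algorithm 1 are used throughout.

- **(F1)** If $n$ entries of a list of length $L$ are all at most $\alpha(L)n/L$, a call keeps them.
- **(F2)** If a call leaves $L'$ entries, each is at most $\alpha(L')$. Repeating the call deletes nothing.
- **(F3)** By (F2), we may suppose that a call follows every test once the list is complete. The run therefore depends only on comparisons of $p$ values with the constants $\alpha(L)i/L$, $1\le i\le L\le H$. A $p$ value at most $\alpha(H)/H$ may be replaced by zero, and zero entries are never deleted.
- **(F4)** If a tested pair $a\sim b$ is present at the end of depth $d$, it has been tested given every set of at most $d$ of the other neighbors that $a$ then has. For an output edge this holds with no bound on the size.

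In the *ideal array* of $p$ values, each nonadjacent pair $e$ has an independent uniform variable $U_e$. Its $p$ value is $U_e$ for every separating set. All other $p$ values are zero.

Write the centered variables as linear forms in a standard Gaussian vector, and identify them with vectors in $\mathbb R^N$. Let $u_{a|C}$ be the unit vector along the residual of $X_a$ given $X_C$. Let $W$ be a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, of variance 2 on the diagonal and 1 elsewhere.

**Lemma A.1.** *For faithful Gaussian $P$, the $p$ values converge jointly in law as $m\to\infty$. The limit is zero when $C$ does not separate $a$ and $b$, and otherwise is*
$$2\bar\Phi(|Z_{ab|C}|),\qquad Z_{ab|C}=u_{a|C}^\top Wu_{b|C}\sim N(0,1).$$
*The law of the run converges to that of the run on this limit array. For a hub, the limit array is ideal.*

*Proof.* Let $\hat S$ be the sample covariance of the underlying standard vector, so that $\sqrt m(\hat S-I)\Rightarrow W$. A sample partial correlation is a smooth function of $\hat S$. When its population value is zero, its derivative at $I$ in direction $W$ is $Z_{ab|C}$, and the delta method applies. Otherwise the $p$ value tends to zero.

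Each limiting coordinate is zero or uniform, so it almost surely avoids the constants in (F3). This gives convergence of the run.

In a hub, a set separates two leaves exactly when it contains node 0. The residuals are then the noises of the two leaves. In the basis of standardized noises, $Z_{ab|C}=W_{ab}$. ∎

On a limit array no true edge is deleted, so $\mathrm{FDP}=F/(T+F)$.

**Lemma A.2.** *If $\eta=\eta(P)\le1/6$, then in suitable coordinates all separated triples satisfy*
$$|Z_{ab|C}-W_{ab}|\le C_0\,\eta\max_{i,j}|W_{ij}|,\tag{A.1}$$
*with $C_0$ an absolute constant. Consequently, for each fixed DAG, the law of the ideal run is a limit of laws of runs on faithful Gaussian limit arrays.*

*Proof.* Rescale the variables so that the precision matrix is $\Omega=I-R$, where $R$ has zero diagonal. The $\ell_1$ operator norm of $R$ is $\eta$.

Represent $X_a$ by $\Omega^{-1/2}\mathbf e_a$. The orthogonal complement of the span of $X_C$ is spanned by the vectors $\Omega^{1/2}\mathbf e_j$, $j\notin C$. The residual of $X_a$ is thus $\Omega^{1/2}\Gamma\mathbf e_a$, where $\Gamma$ is the inverse of the principal submatrix of $\Omega$ outside $C$, padded with zeros.

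Power series give $\|\Omega^{1/2}-I\|_1\le\eta$ and $\|\Gamma\mathbf e_a-\mathbf e_a\|_1\le\eta/(1-\eta)$. The residual is within $3\eta$ of $\mathbf e_a$ in $\ell_1$, and after normalization $\|u_{a|C}-\mathbf e_a\|_1\le12\eta$. This gives (A.1).

By Proposition 1(ii), small coefficients give faithful distributions with $\eta\to0$. Their limit arrays converge to the ideal array, and (F3) applies again. ∎

**Lemma A.3.** *Suppose no tested pair is unrelated, and run the algorithm on the ideal array. Let $U_1,\dots,U_M$ be the uniforms in the order in which they are first seen. Define*
$$\ell_1=H,\qquad\chi_i=\mathbf 1\{U_i\le\alpha(\ell_i)\},\qquad\ell_{i+1}=\ell_i-1+\chi_i,\qquad K=\sum_{i=1}^M\chi_i.$$
*Then the $U_i$ are independent uniforms, $F\le K$, and*
$$\mathbb E[\mathrm{FDP}\mid K]\ge\frac K{T+K+1}.\tag{A.2}$$

*Proof.* The entry of an indirect pair is zero until the pair meets a separating set. It then jumps to $U_e$ and never changes again. Every indirect pair jumps, by Proposition 1, (A4), and (F4). The next pair to jump is determined by the values already seen, so the $U_i$ are independent uniforms. By (F2), only the calls following these jumps can delete anything.

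*Comparison of lengths.* Let $L_i$ be the list length at the $i$th jump, and let $L_{M+1}=T+F$. We claim that $L_i\le\ell_i$. This holds for $i=1$. If $L_i<\ell_i$ or $\chi_i=1$, it passes to $i+1$ because lists never grow. If $L_i=\ell_i$ and $\chi_i=0$, the new entry is deleted, and it passes again. Since $\ell_{M+1}=T+K$, we get $F\le K$.

*A set that survives.* Condition on all the $\chi_i$, which fixes all the $\ell_i$. The $K$ *marks* $Y_i=U_i/\alpha(\ell_i)$, for $\chi_i=1$, are then independent uniforms. Let $F'$ be the largest $j\in\{0,\dots,K\}$ such that at least $j$ marks are at most $(T+j)/(T+K+1)$. Put
$$s=\frac{T+F'}{T+K+1}.$$
By maximality, exactly $F'$ marks are at most $s$. Call their pairs *good*.

Let $\mathcal P_i$ consist of the true tested edges, the good pairs, and the pairs with index greater than $i$. These sets decrease with $i$. Suppose inductively that $\mathcal P_i$ is present at the $i$th jump, and let $n=|\mathcal P_i|\ge T+F'$. We have
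$$\ell_i=T+(M-i)+1+\sum_{j<i}\chi_j\le n+1+K-F',$$
so $n/L_i\ge n/(n+1+K-F')\ge s$. Each nonzero entry of $\mathcal P_i$ is some $U_j$ with $j\le i$ good, and
$$U_j\le s\alpha(\ell_j)\le s\alpha(L_i)\le\alpha(L_i)n/L_i.$$
By (F1), the call keeps $\mathcal P_i$. All good pairs therefore survive, and $F\ge F'$.

*Its size.* We finish with the usual leave-one-out calculation for step-up procedures [2, 10]. Let $F^{(i)}\ge1$ be the value of $F'$ when the mark $Y_i$ is replaced by zero. It is independent of $Y_i$, and
$$\{Y_i\le s,\ F'=j\}=\Big\{Y_i\le\frac{T+j}{T+K+1},\ F^{(i)}=j\Big\}.$$
Divide the probability of this event by $T+j$ and sum over $j\ge1$. The result is $1/(T+K+1)$. Summing over the marks gives $\mathbb E[F'/(T+F')\mid\chi]=K/(T+K+1)$, which implies (A.2). ∎

*Proof of Theorem 2.* On the ideal array, $K\ge B:=\sum_i\mathbf 1\{U_i\le\alpha(H)\}$. Let $B'$ be binomial with parameters $M-1$ and $\alpha(H)$. By (A.2) and Jensen's inequality,
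$$\mathbb E[\mathrm{FDP}]\ge\mathbb E\frac B{T+1+B}=\alpha(H)M\,\mathbb E\frac1{T+2+B'}\ge\frac{\alpha(H)M}{T+2+\alpha(H)M}.$$
Lemma A.1 transfers this to every Gaussian hub, and Lemma A.2 to $\mathrm{FDR}^*(\mathcal G)$.

For the upper bound, follow [3, 5] in fixing a separating parent set for each indirect pair. If the pair survives, that set was tested, by (F4). Its $p$ value is then at most $\alpha(T+1)$, by (F2). On any limit array, with or without unrelated pairs, the number $F_I$ of surviving indirect pairs thus satisfies
$$\mathbb EF_I\le\alpha(T+1)M.\tag{A.3}$$
Here $F=F_I$, and concavity of $y/(T+y)$ finishes the proof. For $T=0$ the bound is trivial. ∎

We next treat unrelated pairs and perturbed arrays. Let $J$ be the set of unrelated pairs, and let $K_0$ be the number of them kept by the first call. Put
$$\pi=\frac{\alpha(H)|J|}H,\qquad\kappa=\frac{\pi A}{1-\pi},\qquad\nu=\alpha(A)M+\kappa.$$
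Thus $\pi\le q$ and $\kappa=\pi(A+\kappa)$.

In the next two lemmas, $T\to\infty$, and with high probability all $p$ values of nonseparated triples are zero. The numbers $\omega=\omega_N\ge1$ tend to 1.

**Lemma A.4.** *Let $U_e$, $e\in J$, be uniforms with $\operatorname{Var}\#\{e\in J:U_e\le t\}\le v|J|t$ for all $t>0$, where $v=o(T)$. Suppose that with high probability each $e\in J$ has marginal $p$ value at least $U_e/\omega$. Then $K_0\le\kappa+o_P(\kappa+T)$.*

*Proof.* Fix $\delta>0$. Put
$$j_0=\kappa+\delta(\kappa+T),\qquad2\gamma=\frac{(1-q)\delta}{1+\delta},\qquad j_k=(1+\gamma)^kj_0.$$
For $j\ge j_0$ we have $\pi(A+j)=(1-\pi)\kappa+\pi j\le(1-2\gamma)j$.

Work on the event in the hypotheses. If $j_k\le K_0<j_{k+1}$, at least $j_k$ of the $U_e$ are at most $t_k=\omega\alpha(H)(A+j_{k+1})/H$. For large $N$,
$$|J|t_k\le(1-\gamma)j_{k+1}=(1-\gamma^2)j_k.$$
Chebyshev's inequality bounds the probability by $v/(\gamma^4j_k)$. The sum over $k$ is $O(v/T)=o(1)$. ∎

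**Lemma A.5.** *Use a standard correction. Let $U_e$ be pairwise independent uniforms indexed by the nonadjacent tested pairs. Suppose that with high probability, for all $e$, every $p$ value of $e$ given a separating set lies in $[U_e/\omega,\omega U_e]$. Then for fixed $\delta\in(0,1)$ and $\lambda>0$,*
$$F\ge\min\{(1-\delta)\nu,\lambda T\}-o_P(T).$$

*Proof.* We may assume $\nu>0$. Put
$$\beta=\alpha(A),\qquad\theta=\alpha(H)(A+\kappa)/H,\qquad s=\min\{1-\delta,\lambda T/\nu\}.$$
Then $|J|\theta=\kappa$. Also $\theta\le\beta$, since $\kappa\le|J|$.

Let $S$ consist of the true tested edges, the indirect pairs with $U_e\le s\beta/\omega$, and the unrelated pairs with $U_e\le s\theta/\omega$. All $p$ values of pairs in $S$ are at most $s\beta$. Since $s\nu\le\lambda T$, Chebyshev's inequality gives
$$|S\cap J|=s\kappa+o_P(T),\qquad|S|=T+s\nu+o_P(T).$$
It suffices to show that $S$ survives with high probability.

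*The first call.* The $A$ zeros and the entries of $S\cap J$ are at most $s\theta$. With high probability they number at least $s(A+\kappa)$, because $(1-s)A\ge\delta T$. By (F1) they are kept.

Lemma A.4 with $v=1$ gives $K_0=O(A)$ with high probability. For either standard correction, every later list length $L$ then satisfies $\alpha(L)\ge(1-o(1))\beta$.

*Later calls.* Let $L_*=\lceil A/\ln^2A\rceil$. Then $\alpha(L_*)\sim\beta$ and $L_*=o(\beta A)=o(T+\nu)$.

Let $S^+\supseteq S$ consist of the true tested edges, the $K_0$ unrelated pairs just kept, and the indirect pairs with $U_e\le\omega\alpha(L_*)$. By Lemma A.4 and Chebyshev's inequality,
$$|S^+|+L_*\le(1+o_P(1))(T+\nu).$$

Consider a call on a list of length $L$ that still contains $S$. Let $z$ count its zero entries outside $S^+$. We claim that $L\le z+|S^+|+L_*$. This is clear if $L\le L_*$. Otherwise, by (F2), every entry except the one just updated is at most $\alpha(L_*)$, and so is zero or belongs to $S^+$.

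The list has $n=z+|S|$ entries that are at most $s\beta$, and
$$\frac{\alpha(L)n}L\ge\frac{\alpha(L)|S|}{|S^+|+L_*}\ge(1-o_P(1))\,\beta\,\frac{T+s\nu}{T+\nu}\ge(1-o_P(1))\,s\beta\Big(1+\frac\delta{1+\lambda}\Big).$$
The last step uses $1-s\ge\delta$ and $s(T+\nu)\le(1+\lambda)T$. The error terms do not depend on the call. With high probability, (F1) therefore keeps $S$ at every call. ∎

*Proof of Theorem 3.* Passing to subsequences, assume $x\to x_\infty\in[0,\infty]$. We first check that $\nu/T\to x_\infty$.

If $x_\infty=\infty$, then $\alpha(A)M/T\to\infty$, which suffices. If $x_\infty<\infty$, then $\alpha(A)M=O(T)$, so $A=O(T\ln A)$. It follows that
$$A=o(H),\qquad A^2/H=o(T),\qquad\alpha(T+1)\sim\alpha(A).\tag{A.4}$$
Then $\pi\sim\alpha(H)$, and so $\nu/T\sim x$.

*Lower bound.* Take faithful distributions with $\eta=o(1/\ln N)$, which exist by Proposition 1(ii). Put $U_{ab}=2\bar\Phi(|W_{ab}|)$. With high probability $\max|W_{ij}|\le4\sqrt{\ln N}$. Also,
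$$|(\ln\bar\Phi)'(z)|\le1+z\qquad(z\ge0).\tag{A.5}$$
By (A.1), every null $p$ value is then within a factor $\exp(O(\eta\ln N))\to1$ of its $U_e$. Apply Lemma A.5, and let $\delta\downarrow0$ and $\lambda\uparrow\infty$. This gives $\liminf\mathrm{FDR}_\infty(P)\ge x_\infty/(1+x_\infty)$, read as 1 when $x_\infty=\infty$.

*Upper bound.* Assume $x_\infty<\infty$, and take any faithful Gaussian sequence. For $e\in J$, let $U_e$ be its limiting marginal $p$ value. For two unrelated pairs,
$$\operatorname{Cov}(Z_{ab|\varnothing},Z_{a'b'|\varnothing})=\rho_{aa'}\rho_{bb'}+\rho_{ab'}\rho_{a'b},$$
where $\rho$ denotes marginal correlation.

Let $n_a$ count the nodes correlated with $a$, including $a$, so that $\sum_an_a=N+2A$. The statistics are jointly Gaussian, so at most $n_an_b$ of them are dependent on $Z_{ab|\varnothing}$. Hence
$$\operatorname{Var}\#\{e\in J:U_e\le t\}\le t\sum_{a<b}n_an_b\le t(N+2A)^2/2.$$

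By (A.4), Lemma A.4 applies with $v=O(1+A^2/H)=o(T)$. Thus $F\le F_I+\kappa+o_P(T)$. By (A.3) and (A.4), $\mathbb EF_I+\kappa\le(1+o(1))\nu$. Since FDP is bounded, Jensen's inequality gives $\limsup\mathrm{FDR}_\infty(P)\le x_\infty/(1+x_\infty)$. ∎

*Proof of Theorem 4.* Write the sample covariance of the $N$ noises as $I+\Xi$. For an absolute constant $C_1$, its error satisfies $\|\Xi\|_2\le\zeta:=C_1\sqrt{N/m}$ with probability at least $1-2e^{-N}$ [11, Theorem 4.6.1]. Here $\zeta=o(1/N)$.

*Nonseparated triples.* The sample covariance of $X$ lies between $1-\zeta$ and $1+\zeta$ times the true one in the semidefinite order. The same holds for Schur complements, so all sample partial correlations have error $O(\zeta)$.

Given $k$ leaves, two other leaves have partial correlation $1/(k+2)$, and a leaf and node 0 have $1/\sqrt{k+2}$. Both are at least $1/N$. The corresponding Fisher statistics eventually all exceed $\sqrt N$, so (F3) lets us replace their $p$ values by zero.

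*Separated triples.* For a pair $e=\{a,b\}$ of leaves, let $r_e$ be the sample correlation of their noises, and let $U_e$ be its exact two-sided null $p$ value. The $U_e$ are uniform. They are pairwise independent, since the law of $r_e$ is unchanged by conditioning on either noise sample.

If $0\in C$, the sample partial covariance matrix of $(X_a,X_b)$ given $X_C$ is that of their noises given the noises in $C$. It differs from the corresponding block of $I+\Xi$ by $O(\zeta^2)$. Uniformly in $e$ and $C$, the Fisher statistic is therefore
$$\sqrt m\,r_e+O(\sqrt m\,\zeta^2)=\sqrt m\,r_e+o(N^{-1/2}).$$

The density of $\sqrt m\,r_e$ is proportional to $(1-z^2/m)^{(m-4)/2}$. It is uniformly asymptotic to the normal density for $|z|\le m^{1/5}$, and is $O(e^{-z^2/4})$ everywhere. With high probability, it follows that $\max_e\sqrt m|r_e|=O(\sqrt{\ln N})$ and that $U_e\sim2\bar\Phi(\sqrt m|r_e|)$ uniformly in $e$.

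By (A.5), Lemma A.5 applies. Since $\nu/T=\alpha(H)(N-2)/2\to\infty$, we get $F/T\to\infty$ in probability. ∎

*Proof of Theorem 6.* (a) Consider the deterministic reference run in which separated triples have $p$ value 1 and all others have 0. Its first call deletes the unrelated pairs. It then deletes the indirect pairs one at a time, the $i$th by a fixed test at list length $A-i+1$.

By (F3), the actual run coincides with the reference run if:

- all nonnull $p$ values are at most $\alpha(H)/H$;
- each unrelated pair has marginal $p$ value above $\alpha(H)$;
- for each $i$, the $i$th deleting test has $p$ value above $\alpha(A-i+1)$.

The first event has probability tending to 1, by (A1)–(A3). The other two involve fixed true null hypotheses. A union bound gives
$$\limsup_m\Pr(F\ge1)\le(H-A)\alpha(H)+\sum_{L=T+1}^A\alpha(L)\le\sum_{L=T+1}^H\alpha(L).$$

(b) Lemmas A.1 and A.3 apply. Suppose $\sigma=\infty$, and fix $k$. On the event $K\le k$ we have $\ell_i\le H-i+1+k$, and so
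$$K\ge\sum_{i=1}^M\mathbf 1\{U_i\le\alpha(H-i+1+k)\}.$$
The right side is a sum of independent indicators with mean $\sum_{L=T+1+k}^{H+k}\alpha(L)\to\infty$. Thus $\Pr(K\le k)\to0$, and (A.2) gives $\mathrm{FDR}_\infty(P)\to1$.

If $T=0$, then (A.2) gives $\mathrm{FDR}_\infty(P)\ge\Pr(K\ge1)/2$. The second claim follows from
$$\Pr(K=0)=\prod_{L=1}^M(1-\alpha(L))\le\exp\Big(-\sum_{L=1}^M\alpha(L)\Big).$$

(c) Here $T=N-1$ and $M/T=(N-2)/2$. If $c(L)=o(\sqrt L)$, then $\alpha(H)M/T\to\infty$, and Theorem 2 applies.

For the upper bound, work on the limit array. Every indirect pair has entry zero until its first visit at depth 1, and these visits come in a fixed order. Let $(a,b)$ be the $i$th pair. The tree has no colliders, so the neighbor of $a$ on the path to $b$ separates them.

If the pair survives, this fixed test was performed during that visit, while the list had at least $H-i+1$ entries. The pair thus survives with probability at most $\alpha(H-i+1)$. When $c(L)\ge\sqrt{2L}$,
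$$\mathbb EF\le\sum_{L=T+1}^H\frac q{\sqrt{2L}}\le q\big(\sqrt{2H}-\sqrt{2T}\big)\le qT.$$
Since $\mathrm{FDP}\le F/T$, the claim follows. ∎

## B. Computational Complexity

*Proof of Theorem 5.* (a) Work on the limit array. Put $\bar\alpha=\alpha(N-1)$ and $k=\lceil\ln^2N\rceil$. At most $N^{D+k+2}$ tests occur through depth $D+k$. Let $F_a$ count the false neighbors of $a$ at the end of that depth, or at termination if it comes earlier. The list always contains the $T\ge N-1$ true edges, so all surviving entries are at most $\bar\alpha$, by (F2).

Fix distinct nodes $b_1,\dots,b_k$ not adjacent to $a$ in $\mathcal G$, listing the nondescendants $b_1,\dots,b_r$ of $a$ first. If all are counted in $F_a$, then by (F4) the following tests were performed and gave $p$ values at most $\bar\alpha$:
$$a\perp b_i\mid\mathrm{pa}(a)\cup\{b_1,\dots,b_{i-1}\}\quad(i\le r),\qquad a\perp b_i\mid\mathrm{pa}(b_i)\quad(i>r).$$
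All are true null hypotheses, by Proposition 1.

Their limiting statistics are independent. To see this, use the standardized noises as a basis, in a topological order that puts all nondescendants of $a$ before $a$.

- For $i\le r$, the unit residual of $X_a$ is $\mathbf e_a$. The unit residuals of the $X_{b_i}$ are orthonormal and supported before $a$. These statistics are orthonormal combinations of the entries in row $a$ of the strict lower triangle of $W$.
- For $i>r$, the unit residual of $X_{b_i}$ is $\mathbf e_{b_i}$, and that of $X_a$ is supported before $b_i$. This statistic uses only row $b_i$ of the same triangle.

Hence $\mathbb E\binom{F_a}k\le(\bar\alpha N)^k/k!$. For fixed $\delta>0$, Markov's inequality gives
$$\Pr\big(F_a\ge(1+\delta)\bar\alpha N+k\big)\le(1+\delta)^{-k}=o(1/N).$$
With high probability all degrees are then at most $D+k+(1+\delta)\bar\alpha N$, and
$$Q\le N^{D+k+2}+N^2\,2^{D+k+(1+\delta)\bar\alpha N}.$$
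Since $k\ln N=o(\bar\alpha N)$, this proves (a).

(b) On the ideal array, (A.2) says that $\mathbb E[T/(T+F)\mid K]\le(T+1)/(T+K+1)$. Together with $F\le K$, this gives
$$0\le\mathbb E\,\frac{K-F}{T+F}\le\frac1T\to0.$$
Now $K$ dominates a binomial variable with parameters $M\sim N^2/2$ and $\alpha(H)$, whose mean is much larger than $T\le DN/2$. Therefore $F\ge(1-o_P(1))\alpha(H)N^2/2$.

Some node has output degree at least $2F/N$, so (F4) gives $Q\ge2^{2F/N-1}$. Finally, Lemma A.2 provides, for each $N$, a faithful Gaussian distribution whose limiting run is within $1/N$ of the ideal run in total variation. This proves (b). ∎
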